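# From Interval Events to DatalogMTL: Width and the Limits of Point-Based Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal event specifications of Awuklu et al. (2026) infer interval-valued events using rules with recursion and stratified negation. It was left open which specifications point-based formalisms can capture. We answer this question for DatalogMTL over the integers and for specifications with constant windows and no arithmetic. The *width* of a timeline is the largest number of its intervals that span a common moment and have pairwise distinct endpoints. We prove that all queries that select among the inferred events are expressible in DatalogMTL with stable negation if and only if the width is polynomial in the number of data values. If the data values are ordered, stratified negation suffices. The translation needs only the numerical bound, and the lower bound is unconditional. The characterization extends to consistent and preferred timelines when the constraints depend on neither recursion nor negated events, and fails if either is allowed. We also classify the fragments built from binary Allen constructors and determine when all queries can be answered on streams with finite memory.

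## 1 Introduction

Rule languages treat time in two ways. In point-based languages such as DatalogMTL (Brandt et al. 2018), an atom is true or false at each moment, and rules move information along the timeline. In interval-based languages, facts carry their endpoints as arguments, and one rule can combine endpoints that lie far apart.

The *temporal event specifications* (TESs) of Awuklu et al. (2026) are of the second kind. They derive disease episodes and therapies from clinical observations, combine these by recursive rules, and resolve conflicts by repairs. Their authors ask precisely which fragments existing temporal formalisms can capture. They expect this to be possible for simple events, and suggest that an answer could lead to faster algorithms and to stream processing.

Behind this lies an older question. Without data arguments or recursion, temporal operators are as expressive as explicit time variables (Kamp 1968). With data arguments they are strictly weaker (Toman and Niwiński 1996; Abiteboul, Herr, and Van den Bussche 1999). These separations do not say which programs can be translated. We give an exact criterion for *plain* TESs, which have constant windows, keep time and data apart, and use no arithmetic. The target is DatalogMTL over the integers.

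**Overview of the Approach** Cut the timeline between two consecutive timepoints. With $n$ data values, a point-based program can pass only polynomially many bits across the cut. If superpolynomially many inferred intervals with distinct endpoints cross the cut, a query can use them to pass more.

We show that this is the only obstacle. The difficulty is that a bound on width says nothing about how intervals are derived. Unboundedly many intervals may cross a cut, rule bodies may join arbitrarily distant facts, and the endpoints that matter emerge only during the recursion. We therefore build a path decomposition of the timeline while deriving it. The decomposition is enlarged at a cut only for an interval whose two endpoints are both missing there. These intervals form a matching, so the width bounds their number.

**Contributions** We first show that explicit timestamps can be eliminated, over ordered data, from every stratified Datalog program of polynomial width (Theorem 1). This gives our main result: the queries over the naïve timeline of a plain TES are all expressible in DatalogMTL with negation exactly when its width is polynomial (Theorem 2). A companion theorem determines when a stratified program can output the timeline itself (Theorem 3).

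Second, we extend the characterization to consistent and preferred timelines under constraints that depend on neither recursion nor negated events, and to the cautious timeline when there are no domain constraints (Theorem 4). None of these restrictions can simply be dropped (Theorem 5).

Third, we show that exactly two maximal sets of binary Allen constructors guarantee polynomial width (Theorem 6). We also obtain evaluation in time linear in the length of the record, for fixed width and data domain, and an exact criterion for finite-memory stream processing (Theorem 7).

**Paper Organization** Section 2 gives the definitions, Section 3 the expressivity results, and Section 4 their applications. Sections 5 and 6 cover related work and open questions. The appendix contains full proofs.

## 2 Specifications, Queries, and Width

### 2.1 Temporal Event Specifications

A *dataset* $D$ is a finite set of atemporal facts $A(\bar d)$ and observations $O(\bar d,t)$, where $\bar d$ is a tuple of data constants and $t\in\mathbb N$. We write $n\ge2$ for the number of data constants, counting those in the rules at hand. Let $N$ be one more than the largest timestamp. We use $N$ for the endpoint $*$ of ongoing events.

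We recall the framework of Awuklu et al. (2026). A TES is *plain* if:

- timepoints and data constants are separate sorts;
- each window is a number written in its rule;
- timepoints are compared by $=,\neq,<,\le$, and the only time constant is $*$;
- data constants are compared by $=,\neq$ (other relations can be given as atemporal facts);
- the only functions are interval intersection $\mathsf{inter}$ and $\mathsf{min}$ on the finitely many confidence levels.

**All TESs below are plain.**

**Simple Events** Existence and termination rules have safe bodies made of possibly negated dataset atoms and comparisons. Fix an event $R(\bar d)$ and a confidence level $\ell$. Let $T_\exists$ and $T_\times$ be the timepoints at which an existence rule, respectively a termination rule, of level at most $\ell$ fires. Let $w$ be the event's window, assumed unique, with $w=\infty$ for persistent events.

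A point $s\in T_\exists$ is a *start* if $[s',s)$ meets $T_\times$ for every $s'\in T_\exists$ with $s-w\le s'<s$. A start $s$ *reaches* $t$ if $[s,t)$ avoids $T_\times$ and some increasing sequence in $T_\exists$ with gaps at most $w$ leads from $s$ to $t$. An interval $[s,e]$ from a start $s$ is a *candidate* in the following cases.

- *Persistent events:* $e$ is the first point of $T_\times$ from $s$ onwards, or $*$ if there is none.
- *Non-persistent events:* $s$ reaches some $t$ such that either $e=t$ and $(t,t+w]$ avoids $T_\exists\cup T_\times$, or $e\in T_\times\cap(t,t+w]$ and $[t,e)$ avoids $T_\times$.

The fact $R(\bar d,[s,e],\ell)$ is inferred if $[s,e]$ is a candidate at level $\ell$ and at no smaller level. (We read the sequence in the original Definition 3 as increasing and contained in the interval.)

**Meta-Events** These are defined by safe, stratified, possibly recursive rules $R(\bar x,\iota,\ell)\leftarrow B$, where $B$ may also contain possibly negated event atoms. The head interval $\iota$ may be formed from any timepoints of the body. We omit confidence levels where they play no role.

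**Constraints and Timelines** The fixed *temporal constraints* forbid two distinct intervals of one simple event $R(\bar d)$ if they share a start, share an end, or one starts strictly inside the other. A TES may also have *domain constraints* $\bot\leftarrow B$.

A set $S$ of inferred simple facts is *consistent* if $D$, $S$, and the meta-events derived from them violate no constraint. A *repair* is a maximal consistent set. It is *preferred* if there is no consistent set that agrees with it below some level $\ell$ and strictly extends it at level $\ell$.

A *timeline* consists of a set $S$ and the meta-events derived from it. It is *naïve*, *consistent*, *preferred*, or *cautious* according as $S$ is the set of all inferred simple facts, a repair, a preferred repair, or the intersection of all repairs.

### 2.2 DatalogMTL

We use DatalogMTL$^\neg$ over the integers, with the stable model semantics of Wałęga et al. (2023). Atoms have only data arguments and are true or false at each integer.

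We assume that heads are atoms or $\bot$, and that body literals have the forms
$$A,\quad \mathsf{not}\,A,\quad \ominus A,\quad \oplus A,\quad \boxminus A,\quad \boxplus A.$$
The operators mean "previously", "next", "always up to now", and "always from now on". Every program can be put in this form by naming subformulas, unfolding bounded operators, and defining since, until, and head boxes recursively.

A dataset is presented as follows. An observation $O(\bar d,t)$ becomes $O(\bar d)@t$. Atemporal facts, and facts listing the data constants, hold everywhere. Two markers hold at $0$ and $N$. A dataset is *ordered* if a distinguished atemporal relation linearly orders its data constants. A program *accepts* $D$ if some stable model contains $\mathsf{Ans}@0$.

### 2.3 Queries and Width

To capture a specification, a formalism should be able to answer the questions that can be asked about its events.

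**Definition 1.** A meta-event rule is *selective* if its head interval is a single point or the interval of a positive event atom in its body. A *query* over a TES $\Sigma$ consists of rules for fresh simple events, stratified selective rules for fresh meta-events, and a test that a designated predicate is nonempty, or that it is empty. It may use fresh observation predicates, and it is evaluated on top of a timeline of $\Sigma$.

A program *expresses* a query for a given kind of timeline if it accepts exactly the datasets for which some timeline of that kind satisfies the query.

Queries may use arbitrary joins, endpoint comparisons, recursion, and stratified negation. They are closed under complement, so our results apply equally to certain answers and entailment in all stable models.

**Definition 2.** The *cut* $c$ lies between $c$ and $c+1$. An interval $[s,e]$ *crosses* it if $s\le c<e$. The *width* of a set of intervals is the largest number of them that cross one cut and have pairwise distinct starts and pairwise distinct ends.

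For each kind of timeline, the width of $\Sigma$ maps $n$ to the supremum of the widths of such timelines over all datasets with at most $n$ data constants.

The length of the record is unrestricted here, so the width may be infinite.

**Example 1.** Let $\mathsf{Episode}$ be a simple event, and consider
$$\begin{aligned}
\mathsf{SinceOnset}(p,[s,t])&\leftarrow \mathsf{Episode}(p,[s,e])\wedge\mathsf{Visit}(p,t)\wedge s\le t\le e,\\
\mathsf{Exposure}(p,[s,t])&\leftarrow \mathsf{Presc}(p,s)\wedge\mathsf{Reaction}(p,t)\wedge s<t.
\end{aligned}$$
Both rules can produce arbitrarily many overlapping intervals for one patient. Those of the first rule share their starts with episodes, so their width is polynomial. The second rule has infinite width.

## 3 Expressivity & Algorithms

Constants in $O(\cdot)$ depend only on the fixed rules and queries.

### 3.1 Eliminating Timestamps

The upper bound holds for a language more general than TESs. A *timestamp program* is a two-sorted stratified Datalog program whose variables range over the data constants or over $\{0,\dots,N\}$. It may use dataset predicates, data (in)equalities, time comparisons, and the predicates $\mathsf{first},\mathsf{last},\mathsf{succ}$ on timepoints. Derived predicates have any positive number of time arguments.

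A *link* is an interval $[s,e]$ with $s<e$ whose endpoints occur together in a derived fact. The *width* of the program on $D$ is the width of its set of links.

We evaluate such programs on a *line machine*, which has one processor for each $p\in\{0,\dots,N\}$. The local input of $p$ consists of the ordered data domain, the atemporal facts, the observations at $p$, and whether $p$ is $0$ or $N$. One processor is active at a time, starting with $0$. It applies a fixed polynomial-time function to its local input, its memory, and the message just received. It updates its memory, may output atoms, and then either halts the machine or activates a neighbour by sending it a message.

The *cost* of a run is the maximum of the memory lengths, the message lengths, and the numbers of activations of individual processors.

**Theorem 1.** *Let $\Pi$ be a timestamp program.*

1. *There is a line machine that, on every ordered dataset, outputs at each $p$ exactly the derived facts with a single time argument equal to $p$. Its cost is $(n+\mu)^{O(1)}$, where $\mu$ is the width of $\Pi$ on that dataset.*
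2. *For every $k$, one can construct a stratified DatalogMTL$^\neg$ program that derives these facts on every ordered dataset on which $\Pi$ has width at most $n^k$.*

*Proof idea.* Each timepoint is known to a segment of processors, and a fact is stored where all its timepoints are known. Tables at each cut summarize the partial rule matches on either side. When a derivable fact has two timepoints with disjoint segments, we extend both segments across the gap. This happens at most $\mu$ times at a cut, and in between the tables of that cut only grow. Every movement of control can be charged to a change at the cut being crossed. ∎

To apply the theorem, we must check that simple events add little width.

**Lemma 1.** *Distinct inferred facts of one simple event $R(\bar d)$ at one level have disjoint intervals. The naïve timeline of a TES is computed by a timestamp program in which the links not arising from meta-event facts have width $n^{O(1)}$.*

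### 3.2 The Characterization

Our lower bounds rest on a cut-and-paste property of stable models.

**Lemma 2.** *For every DatalogMTL$^\neg$ program $P$ there is a polynomial $q$ with the following property. Let $D_{X,Y}$, for $X,Y$ in a finite set $U$, be datasets with the same $n$ data constants, the same atemporal facts, and the same $N$. Suppose that the observations before some fixed cut depend only on $X$, and those after it only on $Y$. If $P$ accepts every $D_{X,X}$, and rejects $D_{X,Y}$ or $D_{Y,X}$ whenever $X\ne Y$, then $\log_2|U|\le q(n)$.*

We can now state the main result.

**Theorem 2.** *For the naïve timeline of a plain TES $\Sigma$, the following are equivalent.*

1. *The width of $\Sigma$ is bounded by a polynomial.*
2. *Every query over $\Sigma$ is expressed, on ordered datasets, by a stratified DatalogMTL$^\neg$ program.*
3. *Every query over $\Sigma$ is expressed by a DatalogMTL$^\neg$ program, with no order on the data.*

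*If they fail, some negation-free query is inexpressible in DatalogMTL$^\neg$, even on ordered datasets.*

*Proof idea.* Theorem 1 gives the translation, and stable negation can guess the order. Conversely, a timeline of width $M$ contains about $\sqrt M$ crossing intervals whose starts and ends are both monotone. A fixed query walks along them and compares a word written on the starts with a word written on the ends. Lemma 2 bounds the length of these words. ∎

One may instead want the target program to output the events themselves. Say that a stratified program *displays* $\Sigma$ if the following holds on ordered datasets: $R(\bar d,[s,e],\ell)$ is in the naïve timeline iff $[s,e]$ is a maximal interval on which some atom $R'(\bar d,\ell,\bar u)$ holds. The extra arguments $\bar u$ keep overlapping occurrences apart.

**Theorem 3.** *Some stratified DatalogMTL$^\neg$ program displays a plain TES iff the number of facts in its naïve timeline that contain a common timepoint is bounded by a polynomial in $n$.*

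Thus a naïve timeline can be computed in DatalogMTL$^\neg$ as soon as there are enough atoms to hold it. The first rule of Example 1 satisfies the condition of Theorem 2 but not that of Theorem 3.

### 3.3 Repaired Timelines

Call the constraints of a TES *flat* if neither they nor the meta-event rules on which they depend use recursion or negated event atoms. The other meta-event rules remain unrestricted.

**Theorem 4.** *Let $\Sigma$ be a plain TES, with width measured on the timelines of the kind considered.*

1. *If $\Sigma$ has no domain constraints, its preferred timeline is unique, and Theorem 2 holds for the preferred timeline and for the cautious timeline.*
2. *If its constraints are flat, conditions 1 and 3 of Theorem 2 are equivalent for consistent timelines and for preferred timelines.*

Awuklu et al. prove uniqueness when all termination rules have confidence 1. That hypothesis is not needed.

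Outside these cases, repairs add expressive power that width does not measure.

**Theorem 5.** *In each of the following settings, some plain TES of width $0$ has a query that is inexpressible in DatalogMTL$^\neg$, even on ordered datasets:*

1. *the cautious timeline, with flat constraints;*
2. *consistent or preferred timelines, with negated event atoms but no recursion;*
3. *consistent or preferred timelines, with recursion but no negated event atoms.*

## 4 Fragments and Streams

**Allen Constructors** Polynomial width is undecidable for individual specifications. Indeed, guard the second rule of Example 1 by a first-order condition on the atemporal facts. The width is then $0$ if the condition has no finite model, and otherwise infinite for large $n$. For fragments defined by how they form intervals, however, the criterion is explicit.

A *constructor* takes two intervals of positive length in a fixed Allen relation (Allen 1983) and returns the interval between two specified, distinct endpoints. It is a *prefix* constructor if the result is an initial segment of one argument, and a *suffix* constructor if it is a final segment.

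For a set $\Omega$ of constructors, an *$\Omega$-TES* is one in which each meta-event rule is selective or forms its head interval by applying a member of $\Omega$ to two positive event atoms of its body.

**Theorem 6.** *All plain $\Omega$-TESs have polynomial naïve width iff $\Omega$ consists only of prefix constructors or only of suffix constructors. Otherwise some negation-free $\Omega$-TES without data arguments has infinite width.*

Intersection is both a prefix and a suffix. Hence Theorem 2 applies to every TES that forms new intervals only by intersecting event intervals, however it uses recursion and negation.

**Long Records** For streams, fix the data domain and the atemporal facts, and read a dataset as the sequence of its sets of observations at times $0,1,2,\dots$

**Theorem 7.** *Consider the naïve timeline of a plain TES $\Sigma$.*

1. *Every query can be answered in time $m\cdot(n+\mu)^{O(1)}$ on a chronologically sorted dataset with $m\ge1$ distinct timestamps whose timeline has width $\mu$. Operations on timestamps are counted at unit cost.*
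2. *The width of $\Sigma$ is finite for every $n$ iff every query, for every finite data domain and set of atemporal facts, is recognized by a finite automaton.*

## 5 Related Work

Abiteboul, Herr, and Van den Bussche (1999) used communication complexity to separate explicit timestamps from temporal connectives, and also compared fixpoint and while languages of both kinds. Lemma 2 adapts their method to stable models. Toman and Niwiński (1996) proved a related first-order separation. On the positive side, Hodkinson, Wolter, and Zakharyaschev (2000) identified a syntactic fragment of two-sorted first-order logic that temporal operators capture. We know of no earlier necessary and sufficient condition for recursive interval rules. Classifying a specification by quantifying over all its queries follows the treatment of ontologies by Lutz and Wolter (2017).

Mantenoglou (2026) translates fragments of the event calculus and LARS into forward-propagating Temporal Datalog with negation. Our lower bounds therefore apply to those fragments too. Allen relations were added to an event calculus by Mantenoglou, Kelesis, and Artikis (2023), whose fluents are represented by maximal intervals. TES meta-events are not merged into maximal intervals, which is why their width can be large.

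Several of our tools are classical. Width is maximum-matching width (Vatshelle 2012) measured along the time order. The tables in Theorem 1 perform dynamic programming on a path decomposition, and the extension rule is the greedy construction of a vertex cover from a matching. We use Hennie's (1965) crossing sequences and the simulation of polynomial time by Datalog on ordered domains (Papadimitriou 1985; Dantsin et al. 2001). Testing repairs one fact at a time is also standard (Bienvenu and Bourgaux 2016). The new step is to build the decomposition during the fixpoint computation, with the work at each cut independent of the record's length.

## 6 Conclusion and Future Work

For plain specifications over integer time, polynomial width is exactly the condition under which DatalogMTL$^\neg$ can answer all queries on the naïve timeline. Finite width plays the same role for finite automata.

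Our translation passes information in both directions of time, so it does not characterize forward-only event calculus dialects. We also leave open windows read from the data, dense time, and a criterion for repaired timelines under arbitrary constraints. By Theorem 5, the last of these must involve more than width.

## References

Abiteboul, S.; Herr, L.; and Van den Bussche, J. 1999. Temporal connectives versus explicit timestamps to query temporal databases. *J. Comput. Syst. Sci.* 58(1):54–68.

Allen, J. F. 1983. Maintaining knowledge about temporal intervals. *Commun. ACM* 26(11).

Awuklu, Y. K.; Bienvenu, M.; Inoue, K.; Jouhet, V.; and Mougin, F. 2026. Inferring high-level events from timestamped data: Complexity and medical applications. arXiv:2604.21793.

Bienvenu, M., and Bourgaux, C. 2016. Inconsistency-tolerant querying of description logic knowledge bases. In *Reasoning Web*.

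Brandt, S.; Kalaycı, E. G.; Ryzhikov, V.; Xiao, G.; and Zakharyaschev, M. 2018. Querying log data with metric temporal logic. *J. Artif. Intell. Res.* 62:829–877.

Dantsin, E.; Eiter, T.; Gottlob, G.; and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33(3):374–425.

Erdős, P., and Szekeres, G. 1935. A combinatorial problem in geometry. *Compositio Math.* 2.

Hennie, F. C. 1965. One-tape, off-line Turing machine computations. *Inf. Control* 8(6).

Hodkinson, I.; Wolter, F.; and Zakharyaschev, M. 2000. Decidable fragments of first-order temporal logics. *Ann. Pure Appl. Logic* 106.

Kamp, H. 1968. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA.

Lutz, C., and Wolter, F. 2017. The data complexity of description logic ontologies. *Log. Methods Comput. Sci.* 13(4).

Mantenoglou, P. 2026. Efficient Temporal Datalog materialisation for composite event recognition. arXiv:2605.02488.

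Mantenoglou, P.; Kelesis, D.; and Artikis, A. 2023. Complex event recognition with Allen relations. In *Proc. of KR*.

Papadimitriou, C. H. 1985. A note on the expressive power of Prolog. *Bull. EATCS* 26.

Toman, D., and Niwiński, D. 1996. First-order queries over temporal databases inexpressible in temporal logic. In *Proc. of EDBT*.

Vatshelle, M. 2012. *New Width Parameters of Graphs*. PhD thesis, University of Bergen.

Wałęga, P. A.; Tena Cucala, D. J.; Cuenca Grau, B.; and Kostylev, E. V. 2023. The stable model semantics of Datalog with metric temporal operators. arXiv:2306.07625.

## A Proofs for Section 3

### Proof of Theorem 1, part 1

We evaluate the strata in order. In the current stratum, instantiate the data variables in all ways and evaluate the atemporal literals and data comparisons. This leaves $n^{O(1)}$ rules with only time variables. Their negated atoms concern input predicates or earlier strata.

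**Ranges and bags.** Each timepoint $v$ has a *range* $\rho(v)$, a segment of positions containing $v$. Initially $\rho(v)=\{v,v+1\}\cap[0,N]$. Define the *bag* at $p$ and the *separator* at cut $c$ by
$$B_p=\{v:p\in\rho(v)\},\qquad S_c=B_c\cap B_{c+1},\qquad S_{-1}=S_N=\emptyset .$$

Processor $p$ refers to the members of $B_p$ by local names. It knows whether each is earlier than, equal to, or later than $p$. Neighbours agree on an enumeration of their common separator. Numerical timepoints are never stored.

A processor may store facts whose timepoints all lie in its bag. Initially $p$ stores its observations and, where applicable, $\mathsf{succ}(p-1,p)$, $\mathsf{first}(p)$, and $\mathsf{last}(p)$. Ranges and stored facts are kept from one stratum to the next.

**States and steps.** A *state* at cut $c$ is a triple $(r,f,A)$. Here $r$ is a rule, $f$ maps its variables to $S_c\cup\{\mathsf L,\mathsf R\}$, and $A$ is a set of positive body atoms of $r$. The symbols $\mathsf L$ and $\mathsf R$ stand for timepoints whose ranges lie entirely to the left or to the right.

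A *step* at $p$ is a tuple $(r,g,A,A')$, where $g$ maps the variables of $r$ to $B_p\cup\{\mathsf L,\mathsf R\}$, such that:

- (a) every comparison involving a variable mapped to $p$ is true, with $\mathsf L$ earlier and $\mathsf R$ later than $p$;
- (b) no negated atom is mapped to a fact stored at $p$;
- (c) $A\subseteq A'$, and each atom of $A'\setminus A$ is mapped to a fact stored at $p$.

The step leads from $(r,g^-,A)$ at cut $p-1$ to $(r,g^+,A')$ at cut $p$. The map $g^-$ replaces values in $B_p\setminus S_{p-1}$ by $\mathsf R$, and $g^+$ replaces values in $B_p\setminus S_p$ by $\mathsf L$.

*Initial* states lie at cut $-1$, map all variables to $\mathsf R$, and have $A=\emptyset$. *Final* states lie at cut $N$, map all variables to $\mathsf L$, and contain all positive atoms of their rule.

**Claim 1.** *Every path from an initial to a final state yields an assignment $h$ that satisfies the rule body in the stored facts, and every such assignment arises from a path. At position $p$, the path maps $x$ to $\mathsf R$, $h(x)$, or $\mathsf L$ according as $p$ is before, in, or after $\rho(h(x))$.*

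Along a path, a variable can leave $\mathsf R$ only for a timepoint whose range begins at the current position. It keeps this value throughout the range and then becomes $\mathsf L$ permanently. This defines $h$. Condition (a) checks every comparison on $x$ at position $h(x)$. The timepoints of a stored fact lie in the bag where it is stored, so (b) and (c) check exactly the negated and positive atoms. Conversely, a satisfying $h$ determines the maps $g$ by the stated formula, and each positive atom can be added to $A$ at a position storing its image. This proves the claim.

Let $F_c$ be the set of states at cut $c$ reachable from an initial state. Let $G_c$ be the set of those from which a final state is reachable. Both neighbours of a cut hold these *tables*. Processor $p$ can compute $F_p$ from $F_{p-1}$, and $G_{p-1}$ from $G_p$.

**Claim 2.** *The table $F_c$ depends only on $S_c$ and the facts stored at positions at most $c$. The table $G_c$ depends only on $S_c$ and the facts stored after $c$. While $S_c$ is fixed, storing facts of the current stratum can only enlarge them.*

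By the argument for Claim 1, $(r,f,A)\in F_c$ iff some map $h$ into $[0,c]\cup S_c\cup\{\mathsf R\}$ satisfies the following:

- $f$ results from $h$ by replacing timepoints outside $S_c$ by $\mathsf L$;
- every comparison involving a variable with value at most $c$ is true, with $\mathsf R$ later than $c$;
- all atoms of $A$, and no negated atom, are mapped to facts stored at positions at most $c$.

This description mentions no other separator. It is monotone in the facts of the current stratum, since these are not negated. The case of $G_c$ is symmetric, using the positive atoms outside $A$. This proves the claim.

**Actions.** With up-to-date tables, two kinds of action may be enabled at $p$.

*Store.* Some step from $F_{p-1}$ to $G_p$ maps all head variables into $B_p$, and the resulting head fact is not stored at $p$. Store it there.

*Stretch.* Some state in $F_p\cap G_p$ maps a head variable $x$ to $\mathsf L$ and a head variable $y$ to $\mathsf R$. From this state, follow steps backwards through the tables $F$ until $x$ takes a bag value $s$, at position $a$. Follow steps forwards through the tables $G$ until $y$ takes a bag value $e$, at position $b$. These steps extend to a full path, so
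$$a=\max\rho(s)\le p<\min\rho(e)=b.$$
Add $[a,b]$ to both $\rho(s)$ and $\rho(e)$. This gives $s$ a new name at $a+1,\dots,b$ and $e$ a new name at $a,\dots,b-1$. Only the separators $S_a,\dots,S_{b-1}$ change.

**Claim 3.** *All stored facts belong to the stratified model. Each separator changes at most $\mu$ times.*

The first assertion follows by induction from Claim 1, the earlier strata being complete. In a stretch, $s$ and $e$ therefore occur together in a fact of the model, so $[s,e]$ is a link. If the stretch changes $S_c$, this link crosses $c$. Neither endpoint was in $S_c$ before, and both stay in $S_c$ afterwards. The links responsible for changes of $S_c$ thus have pairwise distinct endpoints, so there are at most $\mu$ of them. This proves the claim.

**Claim 4.** *If no action is enabled, the current stratum is complete.*

Let $h$ satisfy a rule body. If two timepoints of its head had disjoint ranges, the path of $h$ would enable a stretch between them. So these ranges intersect pairwise, and being segments they share a position $p$. As no store is enabled at $p$, the head fact is stored there. The stored facts are thus closed under the rules, which proves the claim.

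**Schedule.** At the start of a stratum, compute all tables in two sweeps. Then scan from left to right, maintaining that no action is enabled to the left of the scan. When an action is enabled at the current position $p$, perform it and update the tables:

- After a stretch, recompute the tables at cuts $a,\dots,b-1$. By Claim 2, no others change.
- After a store, recompute $F_p,F_{p+1},\dots$ until one is unchanged. Do likewise for $G_{p-1},G_{p-2},\dots$

Resume the scan at the leftmost position visited. An unvisited processor has the same bag, facts, and adjacent tables as before, so the invariant is preserved. When the scan finds no action at $N$, the stratum is complete.

**Cost.** By Claim 3, $|S_c|\le2\mu+1$. Since $B_p=\{p\}\cup S_{p-1}\cup S_p$, the numbers of states, steps, and stored facts at a position are bounded by some $K=(n+\mu)^{O(1)}$.

An action, including its table updates, crosses only cuts whose separator or tables it changes, and crosses each $O(1)$ times. By Claims 2 and 3, a cut undergoes at most $\mu+2K(\mu+1)$ changes per stratum. The scan moves only to the right, so between two of its crossings of a cut, an action must cross that cut to the left. Every cut is therefore crossed $(n+\mu)^{O(1)}$ times. Memory, messages, and local computation are polynomial in $n$ and the bag size.

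Finally, by the proof of Claim 4, a derived fact whose only time argument is $p$ is stored at $p$. It is output there. ∎

### Proof of Theorem 1, part 2

On the datasets concerned, the machine has cost $n^{O(1)}$. Using the order, represent polynomially bounded numbers by tuples of data constants. Zero and successor on tuples, and the local inputs at $0,\dots,N$, are definable by stratified rules. Represent strings, padded to a common length, by one predicate per symbol.

Let each processor record how many messages it has exchanged with each neighbour, and where it sent its last message. The processors form a line, so its next activation is caused by the next unread message from that side. For $p>0$, the first activation is caused by the first message from the left.

The input of activation $i$ at $p$ is therefore defined by positive rules from the local input, the result of activation $i-1$, and a neighbour's message. A typical rule is
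$$\mathsf{In}_a(i,j)\leftarrow\mathsf{AwaitLeft}(i,m)\wedge\ominus\,\mathsf{SentRight}_a(m,j),$$
where $\mathsf{SentRight}_a(m,j)$ says that symbol $j$ of the $m$-th message sent right is $a$.

The result of an activation is defined by the usual positive rules for the computation table of a polynomial-time Turing machine (Dantsin et al. 2001), with $i$ as an additional parameter. We make this machine read its whole input, and we extract results only from halting configurations.

By induction on the run, the result of every actual activation is derived. Conversely, by induction on derivations, a derived result requires the preceding memory and the awaited message. That message was then really sent, so the activation really occurs and has this result. Outputs are read from these results. Negation is used only for the initial definitions, so the program is stratified. ∎

### Proof of Lemma 1

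Fix $R(\bar d)$ and $\ell$. We first show that if $s$ reaches $t$, or $[s,t]$ is a candidate, then $(s,t]$ contains no start $s'$. In the persistent case, $[s,s')$ avoids $T_\times$, so $s'$ is not a start. In the non-persistent case, let $u$ be the last point of the witnessing sequence before $s'$. Then $s'-u\le w$ and $[u,s')$ avoids $T_\times$, so again $s'$ is not a start.

A start also has at most one candidate. This is immediate for persistent events. Otherwise, suppose that $[s,e]$ and $[s,e']$ are candidates with $e<e'$. Then $e\notin T_\times$, so $(e,e+w]$ avoids $T_\exists\cup T_\times$. But the sequence leading from $s$ to $e'$ has a point in that set, a contradiction. Candidates are therefore pairwise disjoint.

The sets $T_\exists$ and $T_\times$ are defined by rules with one time argument in the head. Windows are recorded at time $0$. For finite $w$, being a start is a test on $w$ preceding positions, expressible with $\mathsf{succ}$. Reaching is defined recursively by steps of length at most $w$, and being a candidate needs one more bounded test.

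For persistent events, define recursively along $\mathsf{succ}$ the set of $t$ such that $[u,t)$ avoids $T_\times$ for some $u\in T_\exists$ with $u<t$. The starts are the points of $T_\exists$ outside this set. Then extend an interval from each start along $\mathsf{succ}$ until $T_\times$ or $N$ is met.

In both cases, all links for $(R,\bar d,\ell)$ that cross a given cut have the same start. Their total width is thus $n^{O(1)}$. Stratified negation removes the candidates already present at smaller levels. Meta-event rules become timestamp rules once $\mathsf{inter}$ and $\mathsf{min}$ are replaced by case distinctions. ∎

### Proof of Lemma 2

Let $c$ be the cut. Ground $P$ over the data constants and all integer times, reading boxes as infinite conjunctions and dataset facts as rules with empty bodies. Call a rule *left* if it is evaluated at a time at most $c$, and *right* otherwise.

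In left rules, replace the part of a conjunction $\boxplus A$ beyond the cut by a fresh atom, defined by a right rule with that part as its body. Treat $\boxminus A$ in right rules symmetrically. This preserves stable models on the original atoms.

Left rules now use only *left atoms*: the fresh atoms and those at times at most $c+1$. Right rules use only *right atoms*: the fresh atoms and those at times at least $c$. The set $Z$ of atoms that are both left and right has size $n^{O(1)}$. For $D_{X,Y}$, the left rules depend only on $X$ and the right rules only on $Y$.

For each $X$, choose an accepting stable model $M_X$ of $D_{X,X}$. It is the least model of its reduct. Its *certificate* lists $M_X\cap Z$ in order of the possibly transfinite stage of first derivation, with ties broken arbitrarily. Each atom is tagged with a side whose rule derives it at that stage. There are at most $(2|Z|+1)^{|Z|}$ certificates.

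Atoms outside $Z$ are derived only on their own side. By induction on stages, each listed atom therefore follows from the earlier listed atoms using only the reduct of its tagged side.

Suppose that $M_X$ and $M_Y$ have the same certificate. Let $M$ agree with $M_X$ on left atoms and with $M_Y$ on right atoms. Then $M$ satisfies all rules for $D_{X,Y}$. Its reduct consists of the left reduct for $M_X$ and the right reduct for $M_Y$. By induction along the certificate, all of $M\cap Z$ is derivable from this reduct. The rest of $M$ then follows separately on each side. So $M$ is stable, and it contains the left atom $\mathsf{Ans}@0$.

Hence $P$ accepts $D_{X,Y}$, and by symmetry $D_{Y,X}$, so $X=Y$. It follows that $\log_2|U|\le|Z|\log_2(2|Z|+1)$. ∎

### Proof of Theorem 2

**(1 ⇒ 2)** A query adds only fresh simple events, point intervals, and copies of existing intervals. Width is subadditive under unions. By Lemma 1, the TES and the query are thus computed by a timestamp program of polynomial width. Add rules that derive $\mathsf{Ans}$ at time $0$ when the query's test succeeds, and apply Theorem 1.

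**(2 ⇒ 3)** Use stable negation and constraints to guess a linear order at time $0$, and copy it to all times. Each guess has exactly one extension by the stratified program, and that extension gives the correct answer.

**(3 ⇒ 1)** We prove this for every kind of timeline. Consider the following negation-free query. The predicate $\mathsf{Ev}$ collects all intervals of the timeline. The predicate $\mathsf{Nx}$ collects the intervals of two fresh persistent events, each started and terminated by its own fresh observations. For $b\in\{0,1\}$ there are rules
$$\begin{aligned}
\mathsf{Same}([s,e])&\leftarrow\mathsf{Ev}([s,e])\wedge\mathsf{Bit}_b(s)\wedge\mathsf{Bit}_b(e),\\
\mathsf{Eq}([s,e])&\leftarrow\mathsf{Same}([s,e])\wedge\mathsf{Init}(s)\wedge\mathsf{Init}(e)\wedge s<e,\\
\mathsf{Eq}([s',e'])&\leftarrow\mathsf{Same}([s',e'])\wedge\mathsf{Eq}([s,e])\wedge\mathsf{Nx}([s,s'])\wedge\mathsf{Nx}([e,e'])\wedge\mathsf{Up}(s),\\
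\mathsf{Eq}([s',e'])&\leftarrow\mathsf{Same}([s',e'])\wedge\mathsf{Eq}([s,e])\wedge\mathsf{Nx}([s,s'])\wedge\mathsf{Nx}([e',e])\wedge\mathsf{Down}(s),\\
\mathsf{Goal}([s,e])&\leftarrow\mathsf{Eq}([s,e])\wedge\mathsf{Fin}(s).
\end{aligned}$$
The query tests whether $\mathsf{Goal}$ is nonempty.

Suppose that a timeline $T$ of $D$ has width $M\ge2$. From a witnessing family, discard the interval ending at $*$, if there is one. The remaining endpoints are timestamps of $D$.

Every sequence of $j$ distinct numbers has a monotone subsequence of length at least $\sqrt j$ (Erdős and Szekeres 1935). We thus obtain $m\ge\sqrt{M-1}$ intervals $[s_i,e_i]$ crossing one cut, with $s_1<\dots<s_m$ and with the $e_i$ monotone. Add the following observations:

- those making $\mathsf{Nx}$ join consecutive $s_i$ and consecutive $e_i$, using the two persistent events alternately so that each has disjoint intervals;
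- $\mathsf{Init}$ at $s_1$ and $e_1$, and $\mathsf{Fin}$ at $s_m$;
- $\mathsf{Up}$ at every $s_i$ if the $e_i$ increase, and $\mathsf{Down}$ otherwise.

For $X,Y\in\{0,1\}^m$, obtain $D_{X,Y}$ by also adding $\mathsf{Bit}_{X_i}(s_i)$ and $\mathsf{Bit}_{Y_i}(e_i)$. These additions change neither $n$, nor $N$, nor the timelines of $\Sigma$.

If $X=Y$, the query holds on $T$. If $X\ne Y$, it holds on no timeline. So if a program expresses the query, even on ordered datasets only, Lemma 2 gives $m\le q(n)$. Hence $M\le q(n)^2+1$. ∎

### Proof of Theorem 3

Distinct facts containing $t$ must be displayed by distinct atoms true at $t$. There are only polynomially many atoms, which proves necessity.

Conversely, suppose that at most $\lambda=n^{O(1)}$ facts contain any timepoint. The width is then at most $\lambda$. Run the machine of Theorem 1 on the program of Lemma 1. By the proof of Claim 4, an event fact with interval $[s,e]$ is stored exactly on $\rho(s)\cap\rho(e)$, with ranges taken at the end of its stratum. This nonempty segment meets $[s,e]$.

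In a further sweep, each processor identifies the facts for which it is the first storing position in $[s,e]$. It needs only the facts stored by its left neighbour to do so. For each such fact, follow the names of $s$ and $e$ to their own positions. Leave a record of the fact at every position of $[s,e]$, linked to the neighbouring records. Each cut is crossed $O(\lambda)$ additional times.

In a last sweep, give each fact starting at $p$ the least tag not yet assigned to a fact containing $p-1$ or $p$. At most $2\lambda$ tags are needed, so they can be encoded as tuples $\bar u$. Output $R'(\bar d,\ell,\bar u)$ throughout the fact's interval. Intervals with the same tag are neither overlapping nor adjacent, so they are exactly the maximal intervals of the output atoms. The cost is polynomial, and the simulation in Theorem 1, part 2, applies. ∎

### Proof of Theorem 4

The lower bounds were proved with Theorem 2. For the upper bounds, unfold the flat constraints. A set $S$ is then inconsistent iff it satisfies one of finitely many existentially quantified conjunctions of positive simple-event atoms, dataset literals, and comparisons. In particular, supersets of inconsistent sets are inconsistent.

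It follows that a consistent $S$ is a repair iff $S\cup\{f\}$ is inconsistent for every omitted fact $f$. Likewise, $S$ is preferred iff $S_{\le\ell}\cup\{f\}$ is inconsistent for every omitted $f$ of level $\ell$, where $S_{\le\ell}$ contains the facts of level at most $\ell$. Indeed, such a set witnesses that $S$ is not preferred whenever it is consistent, and every witness contains such a set.

**Part 1.** Conflicts are pairs of facts, and by Lemma 1 none lies within one level. A preferred repair therefore keeps a fact iff it conflicts with no kept fact of a smaller level. This determines the repair by induction on levels.

A fact belongs to every repair iff it is in no conflict, since any conflicting fact extends to a repair. Both selections are definable by stratified rules that create no new links. Apply the meta-event rules to the selected facts only, and proceed as in Theorem 2.

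**Part 2.** By Lemma 1, a simple fact is determined by $R,\bar d,\ell$, and its start. Guess a data order and atoms $\mathsf{Keep}_R(\bar d,\ell)@s$ for $0\le s<N$. These describe a set $S$, and we treat them as observations.

A timestamp program checks that $S$ is a repair, or a preferred repair, as follows. It evaluates the unfolded conjunctions on $S$. It marks an omitted fact $f$ as blocked if one of them can be satisfied using $f$ and kept facts, restricted to levels at most that of $f$ in the preferred case. It derives $\mathsf{OK}$ at time $0$ if $S$ is consistent and every omitted fact is blocked. These rules create no new links.

Guard the meta-event rules, the query, and $\mathsf{Ans}$ by $\mathsf{OK}$. They then run only on timelines of the required kind, so the program has polynomial width for every guess. Translate it by Theorem 1 and place it on top of the guessing rules. ∎

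### Proof of Theorem 5

List the constants $1,\dots,2k$ in atemporal facts. Let $A_1,\dots,A_m$ be their $k$-element subsets, so that $m\ge2^k$. For $X,Y\subseteq\{1,\dots,m\}$, the dataset $D_{X,Y}$ contains $\mathsf{End}(2m+1)$ and the observations $P(x,i)$ for $i\in X$, $x\in A_i$. It also contains $Q$-observations specified below.

Using persistent events with identical existence and termination rules, create a point event $F$ at the $\mathsf{End}$ observation and point events $G$ at the times of $P$-observations. All intervals will be points, so the width is $0$. We use one confidence level, so all repairs are preferred.

In each part we give a query that holds iff $X\subseteq Y$. Lemma 2, at cut $m$, then shows it to be inexpressible, since $m$ is exponential in $n$.

**Part 1.** Add $Q(x,m+j)$ for $j\notin Y$, $x\notin A_j$, and create point events $H$ at these times. Use the constraints
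$$\bot\leftarrow G([s,s])\wedge H([t,t])\wedge P(x,s)\wedge Q(x,t),\qquad \bot\leftarrow F(I)\wedge G(J)\wedge H(K).$$
The events $G$ at $i$ and $H$ at $m+j$ are jointly consistent iff $A_i\subseteq A_j$, that is, iff $i=j$. Some repair omits $F$ iff such a consistent pair exists, that is, iff $X\setminus Y\ne\emptyset$. The query asks whether $F$ is present.

**Part 2.** Add instead $Q(x,m+j)$ for $j\in Y$, $x\in A_j$, and use
$$\begin{aligned}
\mathsf{Seen}(x,[t,t])&\leftarrow Q(x,t)\wedge G([s,s])\wedge P(x,s),\\
\mathsf{Miss}([t,t])&\leftarrow Q(x,t)\wedge\neg\mathsf{Seen}(x,[t,t]),\\
\bot&\leftarrow F(I)\wedge Q(x,t)\wedge\neg\mathsf{Miss}([t,t]).
\end{aligned}$$
A set containing $F$ is inconsistent iff the sets $A_i$ of its $G$-events together cover some $A_j$ with $j\in Y$. Thus $\{F\}$ is consistent, and it is maximal iff $X\subseteq Y$. The query asks for $F$ and no $G$.

**Part 3.** Express the same covering condition recursively. Supply a successor relation on $0,\dots,2k$, and its maximum, as atemporal facts. Derive $\mathsf{Upto}(0,[t,t])$ at each time of a $Q$-observation. Advance from $x$ to its successor $x'$ if $\mathsf{Seen}(x',[t,t])$ or $\neg Q(x',t)$ holds. Forbid $F$ together with $\mathsf{Upto}$ at the maximum. No event atom is negated, and the repairs are those of part 2. ∎

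## B Proofs for Section 4

### Proof of Theorem 6

Suppose that $\Omega$ has only prefix constructors. By induction on derivations, every inferred interval is a point or an initial segment of a simple event's interval. If it crosses a cut, that simple event crosses the cut too and has the same start. Lemma 1 leaves only $n^{O(1)}$ possible starts. The suffix case is symmetric.

For the converse, the table lists all constructors that do not return an argument, up to exchanging the arguments. The numbers indicate the order of the endpoints.

| Relation | Arguments | Neither | Prefix only | Suffix only | Both |
|---|---|---|---|---|---|
| before | [1,2], [3,4] | [1,3], [1,4], [2,3], [2,4] | | | |
| meets | [1,2], [2,3] | [1,3] | | | |
| overlaps | [1,3], [2,4] | [1,4] | [1,2] | [3,4] | [2,3] |
| starts | [1,2], [1,3] | | | [2,3] | |
| finishes | [2,3], [1,3] | | [1,2] | | |
| during | [2,3], [1,4] | | [1,2], [1,3] | [2,4], [3,4] | |

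Take $[1,M]$ and all intervals of length $1$ or $2$ within $[0,M+1]$. They split into six families of disjoint intervals, so six persistent events can supply them for every $M$. Let one meta-event collect them and close them under $\Omega$.

Suppose first that $\Omega$ has a constructor that is neither prefix nor suffix. For *before*, apply it to unit intervals on opposite sides of the middle cut. For *meets* or *overlaps*, iterating it yields all intervals of length at least $2$. In each case the width grows linearly with $M$.

Otherwise $\Omega$ has both a prefix-only and a suffix-only constructor. The former turns any $[a,b]\subseteq[1,M]$ of length at least $3$ into $[a,b-1]$ or $[a,b-2]$. Its other argument is $[b-1,b+1]$, $[b-1,b]$, or $[b-2,b-1]$, for *overlaps*, *finishes*, or *during* respectively. The latter constructor shortens the left end symmetrically. Alternating them from $[1,M]$ gives linearly many nested intervals with distinct endpoints. ∎

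### Proof of Theorem 7

**Part 1.** Let $w$ be the largest finite window in the TES and the query, or $0$ if there is none. Shift the first timestamp to $0$, and shorten every gap between consecutive timestamps to at most $w+1$. This preserves order and all window tests, and gives $N=O(m)$. Now simulate the machine of Theorem 1 on the program of Lemma 1, with any order on the data. Each of its $N+1$ processors does $(n+\mu)^{O(1)}$ work.

**Part 2.** Suppose that the width is finite, and fix the data domain and atemporal facts. The cost of the machine is then bounded, so there are finitely many possible sequences of messages across a cut. Let the machine finish by carrying its answer to position $N$.

A nondeterministic finite automaton guesses the message sequence at each cut. At each position it checks that the processor, given the incoming messages of its two sequences, produces exactly their outgoing messages. At $N$ it also checks that the machine halts with a positive answer. By induction on activations, the actual run follows any sequences that pass these checks. The automaton thus recognizes the query.

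Conversely, suppose that the width is infinite for some $n$. Up to renaming, there are finitely many choices of domain and atemporal facts, so one choice has unbounded width. For the query in the proof of Theorem 2, a deterministic automaton must reach different states after the left parts for different $X\in\{0,1\}^m$. Since $m$ is unbounded, no finite automaton suffices. ∎
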